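\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{definition}{{\sc Definition}}

\newcommand{\ecats}{\texttt{ECATS}}
\newcommand{\draw}{\texttt{DRAW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{\bf Optimal Truthful Airport Slot Allocation with\\ Route Priorities and Multi-Flight Airlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A regulator who wants to protect remote cities can give each flight a public weight and maximize the weighted value of the schedule, net of congestion cost. This rule can be made truthful when each flight bids for itself, but in general not when one airline owns flights of different weights. We determine how much of the objective can be saved. Assume that airlines are risk neutral with additive values, and that any grant can be withheld. We give a mechanism that is truthful in expectation and individually rational, and whose expected objective is at least $1/\Gamma$ of the optimum at every profile. Here $\Gamma$ is an explicit function of the weights. It is at most $1+(\ln R)/e$ when the weights within each airline differ by a factor of at most $R$. For every choice of fleets and weights, $\Gamma$ is optimal already for one slot of capacity one, even against Bayesian mechanisms designed for a known prior. The tight bounds in terms of $R$ are $R$ for deterministic mechanisms and $1+\ln R$ for universally truthful ones. Finally, for every airport whose slots all have some congestion-free capacity, a closed-form index gives the optimal factor to within a multiple of $13$. The index is exact if there is one airline or if the smallest congestion-free capacity is one.
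\end{abstract}

\smallskip\noindent
{\bf Keywords:} airport slot allocation, welfare weights, congestion cost, mechanism design, truthfulness in expectation.

\section{Introduction}

Runway time at a busy airport is scarce, and its value to a flight is known only to the airline. Auctions have long been proposed as a way to elicit these values \citep{rassenti1982,ball2020,mehta2020}. A plain auction, however, favors profitable trunk routes, whereas a regulator may care more about a thin route that is the only link to a remote city. Bid preferences and set-asides are the usual instruments for such goals \citep{athey2013}. Their design for agents with one-dimensional private information is studied by \citet{akbarpour2024}, among others.

\citet{dixit2021} bring this concern into slot allocation. Their mechanism, \ecats, multiplies the value of each movement (a landing or a take-off) by an opportunity factor of the city it serves. It then subtracts a congestion cost and maximizes the result. This is an affine maximizer \citep{roberts1979}, and they prove that it is truthful, individually rational and computable in strongly polynomial time. In their model every movement is a separate agent.

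In practice the bidder is an airline, which serves large and remote cities alike. Suppose that one seat\footnote{A \emph{seat} is one unit of the capacity of a slot.} is available and that an airline has two movements. The first is a metro flight with weight $1$ and value $10$. The second is a remote flight with weight $2$ and value $6$. \ecats\ serves the remote flight and charges $5$. If the airline reports value $0$ for that flight, it gets the metro flight for free. The priority is lost exactly when it matters.

No other payment rule implements this allocation rule either. The obstacle is of the type found by \citet{jehiel2001}: with multidimensional information, the social optimum is implementable only if private and social marginal values are suitably proportional across alternatives. One way around it is to attach a single weight to each operator, as \citet{su2024} do for vertiports. That gives up priorities between the routes of one operator, and it can lose a factor equal to the ratio of their weights. We therefore ask:
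\begin{quote}
\emph{How much of a route-weighted objective can a mechanism secure when the agents are airlines, and which mechanism secures it?}
\end{quote}

Several known ideas bear on this question. Given a prior, \citet{cai2013} reduce Bayesian mechanism design for general objectives to algorithm design; their benchmark is the best truthful mechanism, whereas ours is the unconstrained optimum. Logarithmic losses against that optimum are known for a different objective, welfare net of payments \citep{hartline2008,fotakis2016}. Withholding part of an allocation to create incentives is used by \citet{cole2013} and \citet{fotakis2016}. Running VCG over a fixed set of lotteries is due to \citet{lavi2011} and \citet{dobzinski2013}. We use both devices. To our knowledge, the optimal approximation under outcome-dependent weights has not been determined before.

\subsection*{Our Contributions}

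We assume that airlines are risk neutral with additive values, that ownership and weights are public, and that a grant is tied to its movement and can be withheld. If the weights of an airline $a$ are $r_1\le\dots\le r_D$, put
\[
\Gamma_a=\int_0^\infty \max_{i}\; r_i e^{-r_i s}\,ds\;\le\; 1+\frac1e\ln\frac{r_D}{r_1},
\qquad \Gamma=\max_a\Gamma_a .
\]
We propose the {\bf D}iscounted {\bf R}etention {\bf A}uction with {\bf W}eights (\draw) and prove the following.
\begin{itemize}
\item \draw\ is truthful in expectation for airlines and individually rational (Theorems~\ref{thm:truth} and~\ref{thm:ir}). It coincides with \ecats\ when each airline has one movement.
\item Its expected objective is at least $1/\Gamma$ of the optimum at every profile (Theorem~\ref{thm:value}). This holds under any constraints closed under withdrawing grants, including rolling capacities and paired slots at several airports.
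\item With one seat, no mechanism has a better guarantee, whatever the fleets and weights. Knowing the prior and settling for Bayes--Nash equilibrium do not help (Theorem~\ref{thm:lower}).
\item If weights within each airline differ by a factor of at most $R$, the optimal worst-case factors are exactly $R$, $1+\ln R$ and $1+(\ln R)/e$ for deterministic, universally truthful and truthful-in-expectation mechanisms, respectively (Theorem~\ref{thm:universal} and Corollary~\ref{cor:three}).
\item For every airport whose slots all have a congestion-free seat, an explicit index determines the optimal factor to within a multiple of $13$, and exactly in two cases (Theorem~\ref{thm:airport}). The factor tends to $1$ when fleets are small relative to congestion-free capacity.
\item At a single airport, a finite-precision version stays exactly truthful and loses a further $\varepsilon$ fraction of the optimum. After polynomial preprocessing of the public weights, it runs in strongly polynomial time (Theorem~\ref{thm:time}).
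\end{itemize}

One observation drives both the mechanism and the lower bound. Let each value of an airline decay exponentially, at a rate equal to its weight. By the envelope theorem \citep{milgrom2002}, the airline's utility then falls at a rate equal to the \emph{weighted} value of its allocation. A guarantee for the regulator is thus a differential inequality for the airline's utility. Integrating it gives the lower bound, and solving it with equality gives the mechanism.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:mech} defines \draw. Section~\ref{sec:theory} proves the guarantees, Section~\ref{sec:numerical} illustrates them, and Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

An \emph{airport market} has a set $S$ of slots and a set $M$ of movements, partitioned among a set $K$ of airlines. Slot $j$ has a positive integer capacity $C_j$ and a congestion threshold $T_j\in[0,C_j]$. Movement $i$ has a public weight $\rho_i>0$ and values $v_{ij}\ge0$, which only its airline knows. An assignment $x$ gives each movement at most one slot and places $N_j\le C_j$ movements in slot $j$. As in \citet{dixit2021}, its \emph{social utility} is
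\begin{equation}\label{eq:su}
\sum_{i\in M}\sum_{j\in S}\rho_i v_{ij}x_{ij}-g\sum_{j\in S}(N_j-T_j)^+ ,
\end{equation}
where $g\ge0$ is the unit congestion cost. An airline maximizes the expected total value of its movements minus its payment. It cannot pass a slot from one movement to another.

Our mechanism works in a more general setting. A \emph{packing market} has a finite set $O$ of \emph{options}, partitioned into nonempty sets $O_a$, $a\in K$. The feasible sets form a family $\X\subseteq 2^O$ that contains the singletons and is closed under taking subsets. Option $o$ has a public weight $\rho_o>0$, a public cost $c_o\ge0$, and a value $v_o\ge0$ private to its owner. Airline $a$ values $X\in\X$ at $\sum_{o\in X\cap O_a}v_o$. We write
\[
b_o=\rho_ov_o-c_o,\qquad \SU(X)=\sum_{o\in X}b_o,\qquad \OPT=\max_{X\in\X}\SU(X).
\]
Rolling capacities, pairs of departure and arrival slots, and slot-dependent weights all fit this description.

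To view an airport market as a packing market, split slot $j$ into seats $\ell=1,\dots,C_j$ with costs $g[(\ell-T_j)^+-(\ell-1-T_j)^+]$. These are nondecreasing in $\ell$, and a seat of cost zero is called \emph{free}. An option is a movement $i$ together with a seat of some slot $j$. It has weight $\rho_i$, value $v_{ij}$, and the cost of that seat. A set of options is feasible if it uses each movement and each seat at most once.

The social utility \eqref{eq:su} of a feasible set $X$ is at least $\SU(X)$. The two agree once the movements of each slot are moved to its cheapest seats, which changes no airline's value. Hence the optima agree, and a guarantee for $\SU$ is also a guarantee for \eqref{eq:su}. The \emph{one-seat market} has a single slot, of capacity one, and $g=0$.

\subsection{Dispersion of the Weights}

Let $f_r(s)=re^{-rs}$ be the exponential density of rate $r$. For airline $a$, define
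\[
F_a(s)=\max_{o\in O_a}f_{\rho_o}(s),\qquad
\Gamma_a=\int_0^\infty F_a(s)\,ds,\qquad
R_a=\frac{\max_{o\in O_a}\rho_o}{\min_{o\in O_a}\rho_o},
\]
and let $\Gamma=\max_a\Gamma_a$.\footnote{Integrals of a maximum of densities are familiar from universal coding \citep{shtarkov1987}.} For $\kappa\ge1$, let $\psi(\kappa)=\max_{s\ge0}(e^{-s}-e^{-\kappa s})$. In an airport market, if the movements of $a$ have weights $r_1\le\dots\le r_D$, listed with multiplicity, we also define for each integer $C\ge1$
\begin{equation}\label{eq:index}
\Gamma_a^{(C)}=1+\frac1C\sum_{i=1}^{D-C}\psi\Big(\frac{r_{i+C}}{r_i}\Big).
\end{equation}
The sum is empty if $D\le C$.

\begin{lemma}\label{lem:index}
Let $0<r_1\le\dots\le r_D$. Let $\sigma_C(s)$ be the sum of the $C$ largest numbers $f_{r_i}(s)$, or of all of them if $D<C$.
\begin{enumerate}
\item[(a)] The function $\psi$ is nondecreasing, takes values in $[0,1)$, and satisfies $\psi(\kappa\kappa')\le\psi(\kappa)+\psi(\kappa')$. For $\kappa>1$ it equals $(\kappa-1)\kappa^{-\kappa/(\kappa-1)}$.
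\item[(b)] If $C\le D$, then $\int_0^\infty\sigma_C(s)\,ds=C+\sum_{i=1}^{D-C}\psi(r_{i+C}/r_i)$. In particular, $\Gamma_a=\Gamma_a^{(1)}$.
\item[(c)] $\Gamma_a\le1+(\ln R_a)/e$. Geometrically spaced weights with a fixed ratio $R_a$ approach this bound as their number grows.
\end{enumerate}
\end{lemma}

The proof is in the appendix.

\subsection{Desirable Properties}

A mechanism maps reported values to a random feasible set and random payments with finite expectations.

\begin{definition}[Truthfulness]
A mechanism is \emph{truthful in expectation} if reporting all of its values truthfully maximizes each airline's expected utility, whatever the others report. It is \emph{universally truthful} if it is a fixed distribution over deterministic truthful mechanisms.
\end{definition}

\begin{definition}[Individual Rationality]
A mechanism is \emph{individually rational} if a truthful airline has nonnegative utility in every realization, whatever the others report.
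\end{definition}

\begin{definition}[Ratio]
A mechanism has \emph{ratio} $\gamma$ if, under truthful reports, its expected social utility is at least $\OPT/\gamma$ at every profile of values.
\end{definition}

\section{The Proposed Mechanism}\label{sec:mech}

\draw\ first draws one number $\theta$ uniformly from $[0,1)$. For each airline $a$, define $s_a=s_a(\theta)$ by $\int_0^{s_a}F_a(s)\,ds=\theta\,\Gamma_a$. For $o\in O_a$, set
\[
d_o=\frac{e^{-\rho_os_a}}{\Gamma_a},\qquad
q_o=\frac{\rho_oe^{-\rho_os_a}}{F_a(s_a)}\in(0,1],\qquad
w_a=\frac{F_a(s_a)}{\Gamma_a}.
\]
We call these the \emph{discount} of $o$, the \emph{retention probability} of $o$, and the \emph{weight of airline} $a$. None of them depends on the reports.

Since $F_a$ is continuous and positive, $s_a$ is continuously differentiable, with $s_a'=\Gamma_a/F_a(s_a)$. It increases from $0$ to $\infty$. Therefore
\begin{align}
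\rho_o\,d_o&=w_a\,q_o, \label{eq:align}\\
d_o'(\theta)&=-q_o(\theta),\qquad d_o(0)=1/\Gamma_a,\qquad \lim_{\theta\to1}d_o(\theta)=0. \label{eq:flow}
\end{align}
Truthfulness will follow from \eqref{eq:align}, and the ratio from \eqref{eq:flow}.

\paragraph{Allocation}
Compute $b_o$ from the reports and choose
\begin{equation}\label{eq:alloc}
X\in\arg\max_{X'\in\X}\ \sum_{o\in X'}d_o\,b_o ,
\end{equation}
breaking ties by a fixed rule. Retain each $o\in X$ independently with probability $q_o$, and grant the set $Y$ of retained options. It is feasible because $Y\subseteq X$.

\paragraph{Payment}
Let $H_{-a}$ be the maximum in \eqref{eq:alloc} over the sets disjoint from $O_a$, and put
\begin{equation}\label{eq:pay}
\pi_a=\sum_{o\in X\cap O_a}\frac{q_oc_o}{\rho_o}
+\frac1{w_a}\Big(H_{-a}-\sum_{o\in X\setminus O_a}d_ob_o\Big).
\end{equation}
The first term is a congestion toll and the second is a weighted VCG payment. As in \citet{lavi2011}, we collect this amount in proportion to the realized reported value. Airline $a$ pays
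\[
\pi_a\cdot\frac{\sum_{o\in Y\cap O_a}v_o}{\sum_{o\in X\cap O_a}q_ov_o},
\]
or nothing if the denominator is zero.

\medskip
If each airline has one movement, then $\Gamma_a=q_o=1$, $d_o=1-\theta$ and $w_a=(1-\theta)\rho_o$. The factor $1-\theta$ cancels, and \eqref{eq:alloc} and \eqref{eq:pay} are the allocation and payment of \ecats.

\section{Theoretical results}\label{sec:theory}

We begin with incentives. The next two theorems follow from the usual VCG argument, which is given in the appendix.

\begin{theorem}\label{thm:truth}
In every packing market, \draw\ is truthful in expectation, even if $\theta$ is announced before the airlines report.
\end{theorem}

\begin{theorem}\label{thm:ir}
In every packing market, \draw\ is individually rational and its payments are nonnegative.
\end{theorem}

Our main result evaluates the mechanism exactly. Each airline's contribution is divided by the dispersion of its own weights, and by nothing else.

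\begin{theorem}\label{thm:value}
In every packing market and at every profile, \draw\ satisfies
\begin{equation}\label{eq:identity}
\E[\SU(Y)]=\max_{X\in\X}\ \sum_{a\in K}\frac1{\Gamma_a}\sum_{o\in X\cap O_a}b_o .
\end{equation}
In particular, it has ratio $\Gamma\le1+\frac1e\ln\max_aR_a$.
\end{theorem}

\begin{proof}
For $X\in\X$, let $h_X(\theta)=\sum_{o\in X}d_o(\theta)b_o$, and let $H=\max_Xh_X$. By \eqref{eq:flow}, every $h_X$ is differentiable and Lipschitz on $[0,1)$. Hence $H$ is Lipschitz. Also, $H(\theta)\to0$ as $\theta\to1$.

Let $\theta\in(0,1)$ be a point where $H$ is differentiable, and let $X$ be the set chosen there. The function $H-h_X$ is nonnegative and vanishes at $\theta$, so its derivative there is zero. Thus
\[
-H'(\theta)=-h_X'(\theta)=\sum_{o\in X}q_o(\theta)\,b_o=\E[\SU(Y)\mid\theta].
\]
This holds for almost every $\theta$. Integrating gives $\E[\SU(Y)]=H(0)$, which is \eqref{eq:identity}.

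A set attaining $\OPT$ contains no option with $b_o<0$, since such an option could be removed. Substituting this set into \eqref{eq:identity} gives $H(0)\ge\OPT/\Gamma$. The last bound is Lemma~\ref{lem:index}(c).
\end{proof}

The next theorem gives the matching lower bound. It assumes nothing about participation or budgets, so it applies even to mechanisms that pay subsidies.

\begin{theorem}\label{thm:lower}
Suppose that slot $j$ of an airport market has exactly $C\ge1$ free seats. Let $a$ be an airline and let $1\le\gamma<\Gamma_a^{(C)}$.
\begin{enumerate}
\item[(a)] No truthful-in-expectation mechanism has ratio $\gamma$, even on the profiles in which only $a$ has positive values.
\item[(b)] If slot $j$ has no other seats, there is a prior on such profiles under which every Bayes--Nash equilibrium of every mechanism has expected social utility less than $\E[\OPT]/\gamma$.
\end{enumerate}
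\end{theorem}

\begin{proof}
Since $\Gamma_a^{(C)}>1$, airline $a$ has more than $C$ movements. By Lemma~\ref{lem:index}(b), we can fix $L$ with
\begin{equation}\label{eq:L}
\int_0^L\sigma_C(s)\,ds>\gamma C,
\end{equation}
where $\sigma_C$ is formed from the weights of $a$. Let $\lambda>0$. For $s\in[0,L]$, let \emph{type} $s$ of airline $a$ value slot $j$ at $v_i(s)=\lambda e^{-\rho_is}$ for each of its movements $i$. All other values are zero. Using only the free seats shows that $\OPT\ge\lambda\sigma_C(s)$ at type $s$.

Consider a truthful mechanism, or an equilibrium of an arbitrary mechanism. Let $x_i(s)$ be the probability that movement $i$ receives slot $j$ under type $s$, and let $U(s)$ be the expected utility of this type. Type $s$ can imitate type $s'$, so
\begin{equation}\label{eq:ic}
U(s)\ge U(s')+\sum_i\big(v_i(s)-v_i(s')\big)x_i(s')\qquad\text{for all }s,s'\in[0,L].
\end{equation}
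Applying \eqref{eq:ic} in both directions shows that $U$ is Lipschitz. Since \eqref{eq:ic} is an equality at $s=s'$, at every interior point of differentiability we have
\[
-U'(s)=-\sum_iv_i'(s)x_i(s)=\sum_i\rho_iv_i(s)x_i(s).
\]
The right side is the expected social utility before congestion costs. Let $W(s)$ be the expected social utility after these costs, and let $n_0=\sum_ix_i(0)$. Using \eqref{eq:ic} with $s=L$ and $s'=0$, we obtain
\begin{equation}\label{eq:budget}
\int_0^L -U'(s)\,ds=U(0)-U(L)\le\lambda n_0,
\qquad W(s)\le-U'(s)\ \text{ almost everywhere}.
\end{equation}

For (b), take $s$ uniform on $[0,L]$. Slot $j$ has only $C$ seats, so $n_0\le C$. By \eqref{eq:budget} and \eqref{eq:L}, the expected social utility is at most $\lambda C/L<\E[\OPT]/\gamma$.

For (a), suppose that the mechanism has ratio $\gamma$. Then $W(s)\ge\lambda\sigma_C(s)/\gamma$ for all $s$, and \eqref{eq:budget} gives $\int_0^L\sigma_C\le\gamma n_0$. If slot $j$ has only $C$ seats, this contradicts \eqref{eq:L}. Otherwise each further seat costs at least some $g'>0$, so
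\[
0\le W(0)\le\lambda\sum_i\rho_i-g'(n_0-C).
\]
Hence $n_0\le C+\lambda\sum_i\rho_i/g'$, which contradicts \eqref{eq:L} for small $\lambda$.
\end{proof}

In the one-seat market, therefore, none of the coefficients $1/\Gamma_a$ in \eqref{eq:identity} can be increased. Moreover, $\Gamma$ is the exact worst case, over priors, of the ratio between the first-best and the best Bayesian mechanism. \draw\ attains it without knowing the prior.

We next show what is lost under stronger notions of truthfulness. If the distinct weights of airline $a$ are $r_1<\dots<r_k$, put $r_0=0$ and
\[
\Lambda_a=\sum_{t=1}^k\Big(1-\frac{r_{t-1}}{r_t}\Big).
\]

\begin{theorem}\label{thm:universal}
Every packing market has a deterministic truthful mechanism with ratio $\max_aR_a$, and a universally truthful mechanism with ratio $\max_a\Lambda_a$. In the one-seat market both ratios are optimal in their classes, for all fleets and weights.
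\end{theorem}

The upper bounds use a fixed and a random weight threshold; the latter is the classify-and-randomly-select idea of \citet{awerbuch1994}. The proof is in the appendix. Since $1-1/\kappa\le\ln\kappa$, with quotient tending to $1$ as $\kappa\to1$, we have $\Lambda_a\le1+\ln R_a$, and geometric weights approach this bound. Together with Lemma~\ref{lem:index}(c), this gives the following.

\begin{corollary}\label{cor:three}
Over airport markets with $\max_aR_a\le R$, and likewise over packing markets, the optimal worst-case ratio is $R$ for deterministic truthful mechanisms, $1+\ln R$ for universally truthful mechanisms, and $1+(\ln R)/e$ for truthful-in-expectation mechanisms.
\end{corollary}

Real slots hold many movements, and this can help. We now show that the index \eqref{eq:index} measures how much it helps, airport by airport.

\begin{theorem}\label{thm:airport}
Consider an airport market in which every slot has a free seat. Let $C$ be the smallest number of free seats in a slot, and let $\Gamma^{(C)}=\max_a\Gamma_a^{(C)}$. Let $\gamma^*$ be the infimum of the ratios of truthful-in-expectation mechanisms for this market.
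\begin{enumerate}
\item[(a)] $\Gamma^{(C)}\le\gamma^*\le13\,\Gamma^{(C)}$.
\item[(b)] If $C=1$, or if there is only one airline, then $\gamma^*=\Gamma^{(C)}$.
\item[(c)] If every airline has at most $D\le C$ movements, then $\gamma^*\le1+O(\sqrt{D/C})$, whatever the weights.
\end{enumerate}
\end{theorem}

For (a) and (c) we split the airport into $B\le C$ \emph{submarkets}, without looking at the reports. Deal the seats of each slot to the submarkets in rotation, cheapest first. Sort the movements of each airline by weight and cut them into consecutive \emph{blocks} of size $B$; the last block may be smaller. Send each block to the submarkets by an independent, uniformly random injection. Then run \draw\ separately in each submarket.

A movement's report affects only its own submarket, and utilities add across submarkets. The combined mechanism is therefore truthful in expectation. The following lemma bounds the cost of splitting.

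\begin{lemma}\label{lem:split}
Let $\OPT_t$ be the optimum of submarket $t$, and let $\beta(k)=\frac{k}{k+1}\big(1-\frac1{2\sqrt{k+1}}\big)$. Then
\[
\E\Big[\sum_{t=1}^B\OPT_t\Big]\ge\beta(\lfloor C/B\rfloor)\,\OPT .
\]
\end{lemma}

\begin{proof}
Take some movements and some seats of one slot. Order the weighted values as $u_1\ge u_2\ge\cdots$ and the seat costs as $g_1\le g_2\le\cdots$. Pairing them in order and keeping the profitable pairs yields
\begin{equation}\label{eq:layers}
\sum_\ell(u_\ell-g_\ell)^+=\int_0^\infty\min\big\{\#\{\ell:u_\ell>y\},\ \#\{\ell:g_\ell\le y\}\big\}\,dy .
\end{equation}
Fix an optimal assignment. For $y\ge0$, let $A_j(y)$ be the set of movements that it places in slot $j$ and that have $\rho_iv_{ij}>y$. Let $G_j(y)\ge C$ be the number of seats of $j$ with cost at most $y$. Each submarket receives at least $\lfloor G_j(y)/B\rfloor$ of these seats. Writing $M_t$ for the movements of submarket $t$, we get from \eqref{eq:layers}
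\begin{align*}
\OPT&\le\sum_j\int_0^\infty\min\{|A_j(y)|,\,G_j(y)\}\,dy,\\
\OPT_t&\ge\sum_j\int_0^\infty\min\{|A_j(y)\cap M_t|,\,\lfloor G_j(y)/B\rfloor\}\,dy .
\end{align*}

Fix $j$, $y$ and $t$. Put $k=\lfloor G_j(y)/B\rfloor$ and $n=\min\{|A_j(y)|,G_j(y)\}$. Fix $n$ members of $A_j(y)$, and let $Z$ count those that land in $M_t$. Each block contributes $0$ or $1$ to $Z$, independently of the others. So $Z$ has mean $\mu=n/B<k+1$ and variance at most $\mu$. With $z=k+1-\mu>0$,
\[
\E(Z-k-1)^+=\frac{\E|Z-k-1|-z}{2}\le\frac{\sqrt{\mu+z^2}-z}{2}
=\frac{\mu}{2(\sqrt{\mu+z^2}+z)}\le\frac{\mu}{2\sqrt{k+1}} .
\]
The last step holds because $(\sqrt{k+1}-z)^2\le k+1-z+z^2=\mu+z^2$. Consequently,
\[
\E\min\{Z,k\}\ge\frac{k}{k+1}\,\E\min\{Z,k+1\}\ge\beta(k)\,\frac nB .
\]
The function $\beta$ is increasing and $k\ge\lfloor C/B\rfloor$. Summing over $t$ and $j$ and integrating over $y$ proves the lemma.
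\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:airport}]
The inequality $\gamma^*\ge\Gamma^{(C)}$ is Theorem~\ref{thm:lower}(a).

\emph{Part (c).} Take $B=D$. Each airline has at most one movement in each submarket, so \draw\ is optimal there. By Lemma~\ref{lem:split}, the ratio is $1/\beta(\lfloor C/D\rfloor)=1+O(\sqrt{D/C})$.

\emph{Part (a).} Take $B=C$. We claim that in every submarket the dispersion of airline $a$ is at most $4\Gamma_a^{(C)}$. Suppose that $a$ has $h$ blocks. The submarket receives one of its movements from each of the first $h-1$ blocks, and possibly one from the last. Let their weights be $u_1\le u_2\le\cdots$. By Lemma~\ref{lem:index}(b), the dispersion is $1+\sum_\ell\psi(u_{\ell+1}/u_\ell)$.

Fix $p\in\{1,\dots,C\}$, and let $r'_\ell$ be the $p$-th weight in block $\ell$, for $\ell\le h-1$. For $2\le\ell\le h-3$ we have $r'_{\ell-1}\le u_\ell\le u_{\ell+1}\le r'_{\ell+2}$. Lemma~\ref{lem:index}(a) then gives
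\[
\psi(u_{\ell+1}/u_\ell)\le\psi(r'_{\ell}/r'_{\ell-1})+\psi(r'_{\ell+1}/r'_{\ell})+\psi(r'_{\ell+2}/r'_{\ell+1}).
\]
At most three terms $\psi(u_{\ell+1}/u_\ell)$ remain, and each is below $1$. The dispersion is thus at most $4+3\sum_\ell\psi(r'_{\ell+1}/r'_\ell)$. Averaging over $p$ bounds it by $4+3(\Gamma_a^{(C)}-1)\le4\Gamma_a^{(C)}$, as claimed. By Theorem~\ref{thm:value} and Lemma~\ref{lem:split}, the combined mechanism has ratio $4\Gamma^{(C)}/\beta(1)<13\,\Gamma^{(C)}$.

\emph{Part (b).} For $C=1$, apply Theorem~\ref{thm:value}. Now suppose that there is one airline, and write $\gamma=\Gamma^{(C)}$. For $s\ge0$, let $X(s)$ maximize $\sum_{o\in X}e^{-\rho_os}b_o$ over $\X$, with ties broken by a fixed order. Define
\[
x_o=\frac1\gamma\int_0^\infty f_{\rho_o}(s)\,\mathbf 1[o\in X(s)]\,ds .
\]
The options of one movement have total mass at most $1/\gamma\le1$. For $C\le\ell\le C_j$, the options using the first $\ell$ seats of slot $j$ have total mass at most
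\[
\frac1\gamma\int_0^\infty\sigma_\ell(s)\,ds\le\frac{\ell}{\gamma C}\int_0^\infty\sigma_C(s)\,ds\le\ell .
\]
These are integer upper bounds on the sets of two laminar families. Such a system is totally unimodular, so $x$ is the expectation of a lottery over its nonnegative integer solutions (see, e.g., \citealp{budish2013}). We allocate by this lottery.

An integer solution may use a seat more than once, but it places at most $C_j$ movements in slot $j$. List the seats that it uses in slot $j$ in increasing order, with multiplicity. For $\ell>C$, the $\ell$-th entry has index at least $\ell$. Since the first $C$ seats are free, the congestion cost is at most the total seat cost. The expected social utility is therefore at least
\[
\sum_ox_ob_o=\frac1\gamma\int_0^\infty\sum_{o\in X(s)}\rho_oe^{-\rho_os}b_o\,ds=\frac{\OPT}{\gamma}.
\]
The last equality holds because, as in Theorem~\ref{thm:value}, the integrand is almost everywhere $-\frac{d}{ds}\max_X\sum_{o\in X}e^{-\rho_os}b_o$.

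Finally, charge $\sum_ox_oc_o/\rho_o$. The airline's expected utility is $\frac1\gamma\int_0^\infty\sum_{o\in X(s)}e^{-\rho_os}b_o\,ds$, with $b$ computed from its true values. A truthful report maximizes the integrand for every $s$.
\end{proof}

Our last result recovers the computational guarantee of \ecats. The only transcendental quantities in \draw\ are functions of public data, so rounding them does not affect incentives. The proof is in the appendix.

\begin{theorem}\label{thm:time}
For airport markets with rational data and every $\varepsilon\in(0,1)$, there is a version of \draw\ that uses rational numbers and finitely many random bits. It is truthful in expectation and individually rational, and its expected social utility is at least $(1/\Gamma-\varepsilon)\OPT$. Its preprocessing ignores the reports and takes time polynomial in the size of the public data and $1/\varepsilon$. The allocation and payments then require $|K|+1$ maximum-weight bipartite matchings, and so take strongly polynomial time.
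\end{theorem}

\section{Numerical Illustration}\label{sec:numerical}

Return to the airline of the introduction, with one seat, weights $1$ and $2$, and values $v_1$ and $v_2$. Here $\Gamma=1+\psi(2)=5/4$. Averaging over $\theta$, \draw\ serves the two flights with probabilities
\[
(x_1,x_2)=\tfrac45\,(u,\,1-u^2),\qquad u=\min\{1,\,v_1/(2v_2)\},
\]
and charges nothing. In effect the airline chooses a point on a parabola, and its own best choice always gives the regulator $\frac45\max\{v_1,2v_2\}$. At $(v_1,v_2)=(10,6)$ the probabilities are $2/3$ and $11/45$, and the social utility is $9.6$ out of $12$.

The seat is sometimes left empty, and this is necessary. Suppose that a truthful mechanism always uses the seat and guarantees a share $\alpha$. Then $x_1(1,0)\ge\alpha$. Adding the two incentive constraints between $(1,0)$ and $(L+2,L)$ gives $x_1(L+2,L)\ge x_1(1,0)$. For $L\ge2$, the guarantee at the second profile gives $2L\alpha\le2L-(L-2)\alpha$. Letting $L\to\infty$ yields $\alpha\le2/3$.

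Table~\ref{tab:shares} evaluates the three optimal guarantees for several sets of weights. The entries come from the formulas above and not from flight data.

\begin{table}[ht]
\centering
\caption{Largest share of the optimum that can be guaranteed in the one-seat market.}\label{tab:shares}
\begin{tabular}{|l|c|c|c|}
\hline
Weights of an airline & Deterministic & Universally truthful & In expectation (\draw)\\
\hline
$\{1,2\}$ & 50.0\% & 66.7\% & 80.0\%\\
$\{1,4\}$ & 25.0\% & 57.1\% & 67.9\%\\
$\{1,2,4\}$ & 25.0\% & 50.0\% & 66.7\%\\
dense in $[1,10]$ (limit) & 10.0\% & 30.3\% & 54.1\%\\
dense in $[1,100]$ (limit) & 1.0\% & 17.8\% & 37.1\%\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

Differences in weight between airlines cost nothing in incentives, but differences within an airline do. In the worst case their cost is exactly $\Gamma$, and one randomized auction attains this bound under all packing constraints. At a given airport with a free seat in every slot, the cost is governed, up to a constant factor, by how widely an airline's weights are spread across groups of movements as large as the smallest congestion-free capacity. A regulator can compute this index from public data.

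\subsection*{Limitations and Future Research Directions}

Our guarantees concern the worst case. \draw\ leaves seats empty even at profiles where a simpler rule would do well, and it relies on risk neutrality. For several airlines and $C>1$, we have determined $\gamma^*$ only to within a constant factor. The mechanism is defined for rolling capacities and airport networks, but we make no claim about its running time there. We also leave open flights that must be served, complementarities between an airline's movements, and budget balance.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
(a) Monotonicity and the range follow from the definition. Subadditivity follows from
\[
e^{-s}-e^{-\kappa\kappa's}=(e^{-s}-e^{-\kappa s})+(e^{-\kappa s}-e^{-\kappa'\kappa s}).
\]
For $\kappa>1$ the maximum is attained at $s=\ln\kappa/(\kappa-1)$, which gives the formula.

(b) For fixed $s$, the map $r\mapsto f_r(s)$ is unimodal. Hence
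\begin{equation}\label{eq:unimodal}
\max_if_{r_i}(s)=f_{r_1}(s)+\sum_{i<D}\big(f_{r_{i+1}}(s)-f_{r_i}(s)\big)^+ .
\end{equation}
For $r<r'$, the difference $f_{r'}-f_r$ is positive exactly on an initial interval. Its positive part therefore integrates to $\max_s(e^{-rs}-e^{-r's})=\psi(r'/r)$. This proves the case $C=1$.

For general $C$, unimodality implies that some $C$ consecutive indices carry the $C$ largest terms. These indices meet each residue class modulo $C$ once, in a largest term of that class. So $\sigma_C(s)$ is the sum of the maxima over the $C$ classes. Apply the case $C=1$ to each class.

(c) Let $r_1$ and $r_D$ be the extreme weights. The maximum of $f_r(s)$ over all $r\in[r_1,r_D]$ is $f_{r_D}(s)$ for $s\le1/r_D$. It is $1/(es)$ for $1/r_D\le s\le1/r_1$, and $f_{r_1}(s)$ afterwards. The three integrals are $1-1/e$, $(\ln R_a)/e$ and $1/e$. For $k+1$ geometrically spaced weights, (b) gives $\Gamma_a=1+k\psi(R_a^{1/k})$. This tends to the bound because $\psi(\kappa)/\ln\kappa\to1/e$ as $\kappa\to1$.
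\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:truth} and~\ref{thm:ir}]
Fix $\theta$ and the reports of the airlines other than $a$. By \eqref{eq:align}, we have $q_o(v_o-c_o/\rho_o)=d_ob_o/w_a$ for $o\in O_a$. Hence, for any values $v$ of airline $a$ and any selected set $X$,
\begin{equation}\label{eq:vcg}
\sum_{o\in X\cap O_a}q_ov_o-\pi_a=\frac1{w_a}\Big(\sum_{o\in X}d_ob_o-H_{-a}\Big),
\end{equation}
where $b_o$ is computed from $v$ on $O_a$ and from the fixed reports elsewhere.

First let $v$ be the report of $a$. Then $X$ maximizes the sum on the right, so \eqref{eq:vcg} is nonnegative. Also $\pi_a\ge0$, because $X\setminus O_a$ is feasible. Thus $0\le\pi_a\le\sum_{o\in X\cap O_a}q_ov_o$ for every report. It follows that the realized payment has expectation $\pi_a$, and that it lies between zero and the realized reported value. This proves Theorem~\ref{thm:ir}.

Now let $v$ be the true values of $a$, and let its report be arbitrary. Then \eqref{eq:vcg} is its expected utility. The report affects the right side only through $X$, and the truthful report selects a maximizer. This proves Theorem~\ref{thm:truth}.

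The argument used only \eqref{eq:align}, $w_a>0$ and $q_o\in(0,1]$. It therefore applies to any report-independent parameters with these properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Upper bounds.} Choose a threshold $\tau_a$ among the weights of each airline, and delete its options with $\rho_o<\tau_a$. Use \eqref{eq:alloc} and \eqref{eq:pay} with $q_o=1$, $w_a=\tau_a$ and $d_o=\tau_a/\rho_o$. By the preceding proof, this is a deterministic truthful mechanism.

Let $X^*$ attain $\OPT$. Neither $X^*$ nor the selected set $X$ contains an option with $b_o<0$, and $d_o\le1$. Hence
\[
\SU(X)\ge\sum_{o\in X}d_ob_o\ge\sum_a\sum_{o\in X^*\cap O_a}\frac{\tau_a\mathbf 1[\tau_a\le\rho_o]}{\rho_o}\,b_o .
\]
Taking $\tau_a=r_1$ gives ratio $\max_aR_a$. Alternatively, take $\tau_a=r_t$ with probability $(1-r_{t-1}/r_t)/\Lambda_a$. Then $\E\big[\tau_a\mathbf 1[\tau_a\le r_t]\big]=r_t/\Lambda_a$ for every $t$, which gives ratio $\max_a\Lambda_a$.

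\emph{Lower bounds.} In the one-seat market, fix an airline $a$ and movements $1,\dots,k$ of it with weights $r_1<\dots<r_k$. Let all other airlines have value zero. In a deterministic truthful mechanism, the payment of $a$ depends only on which of its movements, if any, is served. The airline receives a utility-maximizing outcome among those it can reach. Let $I$ be the least $i\le k$ that it can have served, with $I=\infty$ if there is none.

Fix $t\le k$ and $\delta>0$. Give movement $i\le t$ the value $L(1+\delta(k-i))$, and give every other movement value zero. If $I\le t$, then movement $I$ is served for all large $L$. If $I>t$, the social utility is zero.

Now take a distribution over such mechanisms with ratio $\gamma$, and let $\mu_i=\Pr[I=i]$. We have $\OPT\ge Lr_t$. Divide the guarantee by $L$, let $L\to\infty$ using bounded convergence, and then let $\delta\to0$. This gives
\[
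P_t:=\sum_{i\le t}\mu_ir_i\ge r_t/\gamma\qquad(t=1,\dots,k).
\]
Summation by parts yields
\[
1\ge\sum_{i\le k}\mu_i=\frac{P_k}{r_k}+\sum_{t<k}P_t\Big(\frac1{r_t}-\frac1{r_{t+1}}\Big)\ge\frac{\Lambda_a}{\gamma}.
\]
For a deterministic mechanism, $t=1$ forces $I=1$, and then $t=k$ gives $\gamma\ge r_k/r_1=R_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Keep only the first $|M|$ seats of each slot. This leaves $\OPT$ unchanged and makes $|O|$ polynomial. Let $J$ be the least power of two with $J\ge4|O|/\varepsilon$, and put $\eta=\varepsilon/(6|O|J)$. Draw $\ell$ uniformly from $\{0,\dots,J-1\}$, and let $\theta_\ell=\ell/J$.

Choose dyadic numbers $\hat q_o\in(0,1]$ and $\hat w_a>0$, and put $\hat d_o=\hat w_a\hat q_o/\rho_o$. Choose them so that $\hat q_o$ and $\hat d_o$ are within $\eta$ of $q_o(\theta_\ell)$ and $d_o(\theta_\ell)$. Run the mechanism with these parameters. They satisfy \eqref{eq:align} exactly, so truthfulness and individual rationality are preserved.

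\emph{Social utility.} Let $\zeta=\max\{0,\max_ob_o\}\le\OPT$, and let $X_\ell$ be the selected set. Define $H$ as in Theorem~\ref{thm:value}, with $H(1)=d_o(1)=0$. All discounts at $\theta_\ell$ are positive, so neither $X_\ell$ nor an exact maximizer contains an option with $b_o<0$. Therefore
\[
\sum_{o\in X_\ell}d_o(\theta_\ell)b_o\ge H(\theta_\ell)-2\eta|O|\zeta .
\]
Also $H(\theta_{\ell+1})\ge\sum_{o\in X_\ell}d_o(\theta_{\ell+1})b_o$. Subtracting and using \eqref{eq:flow},
\[
H(\theta_\ell)-H(\theta_{\ell+1})\le\sum_{o\in X_\ell}b_o\int_{\theta_\ell}^{\theta_{\ell+1}}q_o(\theta)\,d\theta+2\eta|O|\zeta .
\]
The function $\ln F_a$ is convex, so $\ln q_o$ is concave in $s_a$. Hence $q_o$ is unimodal in $\theta$ and has total variation at most $2$. Replacing each integral by $\hat q_o/J$ thus causes a total error of at most $2/J+\eta$ per option. Summing over $\ell$ gives
\[
\frac{\OPT}{\Gamma}\le H(0)\le\E[\SU(Y)]+|O|\zeta\Big(\frac2J+\eta+2\eta J\Big)\le\E[\SU(Y)]+\varepsilon\,\OPT .
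\]

\emph{Running time.} Let airline $a$ have distinct weights $r_1<\dots<r_k$. At $s=s_a(\theta_\ell)$ we have $1/J\le\int_s^\infty F_a\le ke^{-r_1s}$, so $s\le\ln(kJ)/r_1$. On this range, $r_1/(kJ)\le F_a\le r_k$. By \eqref{eq:unimodal}, the integral $\int_0^sF_a$ has a closed form in exponentials and logarithms. Bisection therefore finds polynomially many bits of $s_a(\theta_\ell)$ in polynomial time. This suffices, because the logarithms of $d_o$, $q_o$ and $w_a$ are $r_k$-Lipschitz in $s_a$.

Finally, \eqref{eq:alloc} and each $H_{-a}$ are maximum-weight matchings between movements and seats. The Hungarian method \citep{kuhn1955} solves each of them in strongly polynomial time.
\end{proof}

\end{document}
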